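# A hybrid projection method with a self-adaptive subspace for split common fixed point problems: nearly optimal complexity under a partial error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a projection algorithm for the consistent split common fixed point problem with fixed-point closed demicontractive mappings in Hilbert spaces. It converges strongly to the solution nearest to the starting point and reaches residual $\varepsilon$ after $O(d^2/\varepsilon^2)$ evaluations, where $d$ is the initial distance to the solution set. Suppose in addition that, on a ball of radius $2d$ about the starting point, the distance to some $k$-dimensional affine subspace is at most $\Lambda\ge1$ times the larger of the residual and $\varepsilon$. Then $O((k+1)\Lambda^2\log^6(4d/\varepsilon))$ evaluations suffice. The algorithm uses the demicontractivity coefficients, but not the subspace, $k$, $\Lambda$, $d$ or the operator norm. In infinite dimensions, the smaller of the two bounds is worst-case optimal up to the logarithmic factor for $\Lambda\ge4$, even among randomized methods.

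**Keywords:** demicontractive mapping, error bound, hybrid projection method, Kolmogorov width, split common fixed point problem

**MSC classification:** 47H09; 47J25; 65K15; 65Y20

## 1 | INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. A mapping $K:\mathcal H\to\mathcal H$ with nonempty fixed point set $F(K)$ is *demicontractive* with coefficient $\eta<1$ if

$$\langle z-Kz,z-p\rangle\ge\tfrac{1-\eta}{2}\|z-Kz\|^2,\qquad z\in\mathcal H,\ p\in F(K).$$

Metric projections, quasi-nonexpansive mappings and strict pseudocontractions with a fixed point are examples. Given such mappings $K$ on $\mathcal H_1$ and $S$ on $\mathcal H_2$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the split common fixed point problem of Censor and Segal [1] asks for a point of

$$\Omega=\{z\in F(K):Az\in F(S)\}.\tag{1}$$

Zhou, Tan and Li [2] solved this problem by an inertial form of the hybrid method of Nakajo and Takahashi [3]:

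$$w_n=z_n+\vartheta_n(z_n-z_{n-1}),\qquad z_{n+1}=P_{C_n\cap Q_n}z_1.\tag{2}$$

Here $Q_n=\{u:\langle z_n-z_1,z_n-u\rangle\le0\}$, and the half-space $C_n$ is built from the residuals at $w_n$ without using $\|A\|$. Their main theorem gives $z_n\to P_\Omega z_1$ when $\Omega\ne\emptyset$, $\{\vartheta_n\}$ is bounded, and $I-K$, $I-S$ are demiclosed at $0$. It gives no rate. For the shrinking projection method [4], which retains all half-spaces, Bauschke, Chen and Wang [5] weakened demiclosedness to fixed-point closedness.

The standard estimate for such methods is $O(\varepsilon^{-2})$ evaluations to reach residual $\varepsilon$. Faster rates are known under further assumptions.

- Under linear regularity assumptions, which bound the distance to $\Omega$ by a multiple of the residual, CQ-type methods converge linearly; see Cegielski, Reich and Zalas [6].
- In finite dimensions, cutting-plane methods need a number of steps logarithmic in $1/\varepsilon$, with a factor that grows with the dimension [7–10]. See also Gladin [11] for dimension-adaptive procedures in convex minimization.
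- For a single nonexpansive mapping, the optimal order is $\varepsilon^{-1}$ [12].

For linear equations, a few badly conditioned directions do little harm to the conjugate gradient method, even if these directions are unknown [13]. Shroff and Keller [14] identify such directions for smooth fixed point iterations and treat them by Newton's method, which gives local results. In convex minimization, a *known* small block of variables can be treated by cutting planes while a gradient method handles the rest [15].

Motivated by these works, we prove a global result of this kind for problem (1), without continuity and with the directions unknown. Our algorithm has the convergence property of [2] under the weaker hypothesis of [5]. It also accelerates whenever the residual controls the distance to some finite-dimensional affine subspace, however degenerate the problem is along that subspace. A lower bound shows that the resulting complexity is optimal up to logarithms. To our knowledge, these bounds are new even for one quasi-nonexpansive mapping.

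The main new device is a telescoping combination of half-spaces whose normal lies almost entirely in the subspace found so far. The resulting cuts remain valid when that subspace grows, so the cutting-plane method need not be restarted at each enlargement.

## 2 | PRELIMINARIES

Let $B_r$ be the closed ball of radius $r$ about $0$, with $B_r=\emptyset$ for $r<0$. If $D$ is nonempty, closed and convex and $w=P_Da$, then for all $u\in D$,

$$\langle a-w,a-u\rangle\ge\|a-w\|^2,\qquad\|a-u\|^2\ge\|a-w\|^2+\|w-u\|^2.\tag{3}$$

The *Kolmogorov width* $\delta_j(E)$ of a set $E$ is the infimum of $\sup_{v\in E}\operatorname{dist}(v,Z)$ over linear subspaces $Z$ of dimension at most $j$.

**Definition 1** ([5]). A mapping $K$ is *fixed-point closed* if $x_n\to x$ and $x_n-Kx_n\to0$ imply $x\in F(K)$.

This holds if $K$ is continuous or if $I-K$ is demiclosed at $0$.

Let $\Pi$ be a convex body, that is, a compact convex set with nonempty interior, in a finite-dimensional space $V$. We write $c(\Pi)$ for the center of its inscribed ellipsoid of maximal volume and $\nu(\Pi)$ for the product of the semi-axes of that ellipsoid. For $V=\{0\}$, put $c(\Pi)=0$ and $\nu(\Pi)=1$.

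**Lemma 1** (Tarasov, Khachiyan and Erlikh [8]; Khachiyan [16]). *If $0\neq g\in V$, then*
$$\nu(\{v\in\Pi:\langle g,v-c(\Pi)\rangle\le0\})\le0.85\,\nu(\Pi).$$

The next lemma is a variant of a determinant argument for greedy reduced bases [17].

**Lemma 2.** *Let $Y$ be a linear subspace of dimension at most $k$ and let $M\ge1$. Suppose that, for $i=1,\dots,m$,*
$$\|v_i\|\le M,\qquad\operatorname{dist}(v_i,Y)\le1,\qquad\operatorname{dist}(v_i,\operatorname{span}\{v_j:j<i\})\ge2.$$
*Then $m\le2k\log_2M$.*

*Proof.* The Gram determinant of the $v_i$ is at least $4^m$. Let $\Gamma=M^{-1}P_Y+P_{Y^\perp}$. On the span of the $v_i$, the form $\|\Gamma v\|^2=\|v\|^2-(1-M^{-2})\|P_Yv\|^2$ has eigenvalues in $[M^{-2},1]$, and at most $k$ of them differ from $1$. Hence the Gram determinant of the $\Gamma v_i$ is at least $M^{-2k}4^m$. Since $\|\Gamma v_i\|^2\le2$, Hadamard's inequality bounds it above by $2^m$. Thus $2^m\le M^{2k}$. □

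## 3 | MAIN RESULTS

Let $K$ and $S$ be demicontractive with coefficients $\eta_1,\eta_2<1$, and assume $\Omega\neq\emptyset$. Put $\alpha=(1-\eta_1)/2$ and $\beta=(1-\eta_2)/2$. An *evaluation* at $w$ is the computation of $\xi=(I-K)w$, $\zeta=(I-S)Aw$ and $A^*\zeta$. It yields the set and the residual

$$H(w)=\{u:\langle\xi,w-u\rangle\ge\alpha\|\xi\|^2,\ \langle A^*\zeta,w-u\rangle\ge\beta\|\zeta\|^2\},$$

$$e(w)=\max\Big\{\alpha\|\xi\|,\ \beta\frac{\|\zeta\|^2}{\|A^*\zeta\|}\Big\},$$

where $0/0=0$. Demicontractivity gives $\Omega\subset H(w)$, so $\zeta\ne0$ implies $A^*\zeta\neq0$. Moreover,

$$\operatorname{dist}(w,H(w))\ge e(w),\qquad\|\xi\|\le e(w)/\alpha,\qquad\|\zeta\|\le\|A\|e(w)/\beta.\tag{4}$$

In particular, $\Omega=\bigcap_wH(w)$ is closed and convex. For a starting point $z_1$, write

$$\hat z=P_\Omega z_1,\qquad d=\|z_1-\hat z\|,\qquad\mathcal B=z_1+B_{2d}.$$

**Definition 2.** Let $k\ge0$ be an integer, $\Lambda\ge1$ and $\varepsilon\ge0$. The *partial error bound* $\mathrm E(k,\Lambda,\varepsilon)$ holds if some affine subspace $W\subset\mathcal H_1$ of dimension at most $k$ satisfies

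$$\operatorname{dist}(w,W)\le\Lambda\max\{e(w),\varepsilon\},\qquad w\in\mathcal B.\tag{5}$$

This condition places no restriction on the residual at points of $W$. It holds with $k=\dim\mathcal H_1$ in finite dimensions, and it follows from a linear error bound when $\Omega$ is finite-dimensional. Corollary 1 gives further cases.

We assume $e(z_1)>0$, since otherwise $z_1=\hat z$. In the algorithm and the proofs we take $z_1=0$. The general case reduces to this one on replacing $K$ by $K(\cdot+z_1)-z_1$ and $S$ by $S(\cdot+Az_1)-Az_1$.

**Procedure $\mathcal P(C,\varepsilon,\lambda)$.** The input consists of a polyhedron $C\supset\Omega$, a tolerance $\varepsilon>0$ and a parameter $\lambda\in[4,\infty]$. Put

$$R=2\operatorname{dist}(0,C),\qquad J=\lceil\log_2(R/\varepsilon)\rceil.$$

These two numbers stay fixed, and we require $R\ge4\varepsilon$. Initially $r=R$ and $V=\Pi=\{0\}$. The letter $D$ always denotes the current set $C\cap B_r$. As soon as $D$ is empty, the procedure stops and returns $C$ and the last recorded point, if there is one.

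A *sweep* from an anchor $a$ consists of the following steps.

1. Evaluate at $w=P_Da$ and replace $C$ by $C\cap H(w)$.
2. If $e(w)\le\varepsilon$, record $w$ and set $r=\|w\|-\varepsilon$.
3. Put $\bar e(w)=\max\{e(w),\varepsilon\}$. If $\|a-w\|\ge\lambda\bar e(w)$, end the sweep with result $w$. Otherwise return to 1.

The procedure repeats the following *round*. Put $x=c(\Pi)$ and $t_0=0$. For $i=0,\dots,2J$, compute

$$\begin{cases}w_i=\text{the result of a sweep from }x+t_i,\\ g_i=x+t_i-w_i,\\ t_{i+1}=2P_{V^\perp}w_i.\end{cases}\tag{6}$$

- **Enlargement.** As soon as $\|t_{i+1}\|>\|g_i\|$, end the round. Replace $V$ by $V+\mathbb Rw_i$ and $\Pi$ by $(\Pi+\mathbb Rt_{i+1})\cap B_{2R}$.
- **Cut.** If no enlargement occurs, put $g=\sum_{i=0}^{2J}2^{-i}g_i$ and replace $\Pi$ by $\{v\in\Pi:\langle g,v-x\rangle\le0\}$.

For $\lambda=\infty$, the procedure never leaves its first sweep and is a shrinking projection method.

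**Algorithm 1.** Put $\varepsilon_n=2^{1-n}e(z_1)$ and $C_1=H(z_1)$. Given $C_n$, set $C=C_n$ and perform the following *trial*.

> Run independent copies of $\mathcal P(C,\varepsilon_{n+1},\lambda)$ for $\lambda=\infty$ and for $\lambda=4,8,\dots,2^{J+2}$. Give every other evaluation to the copy $\lambda=\infty$, and give the remaining ones cyclically to the other $J+1$ copies. When one copy stops, keep its output and discard the others.

If the trial returns no point, repeat it with the returned polyhedron as $C$. Otherwise let $z_{n+1}$ and $C_{n+1}$ be the returned point and polyhedron.

Let $T_n$ be the total number of evaluations used to obtain $z_1,\dots,z_n$, including those of discarded copies.

**Theorem 1.** *Let $K$ and $S$ be demicontractive, let $A$ be bounded and linear, and let $\Omega\ne\emptyset$. Then Algorithm 1 is well defined and has the following properties.*

(i) *For every $n$,*
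$$e(z_n)\le\varepsilon_n,\qquad\|z_n-z_1\|\le d+\varepsilon_n,\qquad T_n\le13\,d^2/\varepsilon_n^2.$$

(ii) *If $K$ and $S$ are fixed-point closed, then $\{z_n\}$ converges strongly to $\hat z=P_\Omega z_1$.*

(iii) *There is a universal constant $c_0$ such that, whenever $\mathrm E(k,\Lambda,\varepsilon_n)$ holds,*
$$T_n\le c_0\,(k+1)\,\Lambda^2\log_2^6(4d/\varepsilon_n).$$

*Proof.* Steps 1 and 2 concern one run of $\mathcal P(C,\varepsilon,\lambda)$. During a run, $D$ only decreases. Also $J\ge2$ and $R\le2d$, so every evaluation point lies in $B_R\subset\mathcal B$.

**Step 1.** We bound the length of a sweep.

Let $D'$ be the set $D$ after steps 1 and 2 of a sweep have been applied at $w=P_Da$. Every $u\in D'$ satisfies $\|u-w\|\ge\bar e(w)$. This follows from (4) if $e(w)>\varepsilon$, and from $\|u\|\le\|w\|-\varepsilon$ otherwise. If $D'\ne\emptyset$, then (3) gives

$$\operatorname{dist}(a,D')^2\ge\operatorname{dist}(a,D)^2+\bar e(w)^2.\tag{7}$$

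For $\lambda=\infty$ the anchor is $0$, and $\operatorname{dist}(0,D)\le R$ while $D\neq\emptyset$. This copy therefore stops after at most $R^2/\varepsilon^2+1$ evaluations.

Now let $\lambda<\infty$. Since $\Pi\subset B_{2R}$ and $\|t_i\|\le2R$, every anchor is within $5R$ of every point of $D$. After the first evaluation of a sweep, $\operatorname{dist}(a,D)^2\ge\varepsilon^2$. By (7), each evaluation that does not end the sweep multiplies this quantity by at least $1+\lambda^{-2}\ge2^{1/\lambda^2}$. Hence a sweep has at most

$$2+\lambda^2\log_2(25R^2/\varepsilon^2)\le5\lambda^2J\tag{8}$$

evaluations.

**Step 2.** We show that, throughout the run,

$$P_Vu+(V\cap B_{\varepsilon/2})\subset\Pi\qquad\text{for all }u\in D.\tag{9}$$

In particular, $\Pi$ is a convex body in $V$ until the run stops.

Initially (9) is trivial, and it persists when $D$ decreases. Consider an enlargement from $V$ to $V'$. If $u\in D$ and $v\in V'\cap B_{\varepsilon/2}$, then $P_{V'}u+v$ has norm at most $2R$, and its projection $P_Vu+P_Vv$ lies in $\Pi$. So an enlargement preserves (9).

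Next consider a round that ends with a cut, and let $u$ belong to the nonempty set $D$ at the end of that round. Put

$$\sigma^2=\sum_{i=0}^{2J}2^{-i}\|g_i\|^2.$$

The stopping rule of a sweep gives $\sigma\ge\|g_0\|\ge4\varepsilon$, and the Cauchy–Schwarz inequality gives $\|g\|\le\sqrt2\,\sigma$. The point $w_i$ is the projection of $x+t_i$ onto a set containing $u$. By (3),

$$\langle g_i,x-u\rangle\ge\|g_i\|^2-\langle g_i,t_i\rangle\ge\tfrac12\|g_i\|^2-\tfrac12\|t_i\|^2.$$

Since $t_0=0$ and $\|t_{i+1}\|\le\|g_i\|$, we have $\sum_{i=0}^{2J}2^{-i}\|t_i\|^2\le\sigma^2/2$. Therefore

$$\langle g,x-u\rangle\ge\sigma^2/4.\tag{10}$$

On the other hand, $P_{V^\perp}g_i=t_i-t_{i+1}/2$, so the components outside $V$ telescope:

$$P_{V^\perp}g=-2^{-2J-1}t_{2J+1},\qquad\|P_{V^\perp}g\|\le4^{-J}R\le\varepsilon^2/R.$$

Combining this with (10) and $\|u\|\le R$, we get

$$\langle g,x-P_Vu\rangle\ge\frac{\sigma^2}{4}-\varepsilon^2\ge\frac{3\sigma^2}{16}.\tag{11}$$

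If $v\in V$ and $\|v\|\le\varepsilon/2\le\sigma/8$, it follows that

$$\langle g,P_Vu+v-x\rangle\le\Big(\frac{\sqrt2}{8}-\frac3{16}\Big)\sigma^2<0.$$

So a cut preserves (9). Inequality (11) also shows that $P_Vg\ne0$, and hence Lemma 1 applies to every cut.

**Step 3.** We show that the algorithm is well defined and prove (i).

Every trial has $C\subset C_1$, so $R\ge2e(z_1)\ge4\varepsilon$ by (4). By Step 1, it ends after at most $2(R^2/\varepsilon^2+1)\le\frac{17}{8}R^2/\varepsilon^2$ evaluations.

If a trial returns no point, the returned polyhedron misses $B_R$, and the next value of $R$ is at least twice as large. If it returns a point, then $\varepsilon$ is halved and $R$ does not decrease. Since $R\le2d$, every $z_n$ is eventually produced.

Along the trials leading to $z_n$, the ratio $R/\varepsilon$ at least doubles each time and stays in $[4,2d/\varepsilon_n]$. There are thus at most $\log_2(d/\varepsilon_n)$ such trials, and

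$$T_n\le1+\frac{17}{8}\cdot\frac43\cdot\frac{4d^2}{\varepsilon_n^2}\le\frac{13d^2}{\varepsilon_n^2}.$$

The point $z_{n+1}$ was recorded, so $e(z_{n+1})\le\varepsilon_{n+1}$. Its run stopped with $r=\|z_{n+1}\|-\varepsilon_{n+1}$ and $C_{n+1}\cap B_r=\emptyset$. Hence

$$z_{n+1}\in C_n,\qquad\|z_{n+1}\|\le\operatorname{dist}(0,C_{n+1})+\varepsilon_{n+1}\le d+\varepsilon_{n+1}.\tag{12}$$

**Step 4.** We prove (ii), using the Cauchy argument of [5].

Let $q_n=P_{C_n}0$. The sets $C_n$ decrease and contain $\Omega$, so $\|q_n\|$ increases to a limit not exceeding $d$. For $m\ge n$, (3) gives $\|q_m-q_n\|^2\le\|q_m\|^2-\|q_n\|^2$. Thus $q_n\to q$ for some $q$ with $\|q\|\le d$. By (3) and (12),

$$\|z_{n+1}-q_n\|^2\le(\|q_{n+1}\|+\varepsilon_{n+1})^2-\|q_n\|^2\to0.$$

So $z_n\to q$ and $Az_n\to Aq$. By (i) and (4), $(I-K)z_n\to0$ and $(I-S)Az_n\to0$. Fixed-point closedness yields $q\in\Omega$, and $\|q\|\le d$ forces $q=\hat z$.

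**Step 5.** We prove (iii).

Consider a trial leading to $z_n$. Its tolerance satisfies $\varepsilon\ge\varepsilon_n$, so (5) holds with this $\varepsilon$. If $\Lambda\ge R/\varepsilon$, the trial costs at most $4\Lambda^2$ evaluations by Step 3. Otherwise one of its copies has $4\Lambda\le\lambda<8\Lambda$. Suppose that this copy has made $m$ enlargements and $h$ cuts without stopping.

A point $w_i$ that causes an enlargement satisfies

$$\operatorname{dist}(w_i,V)=\tfrac12\|t_{i+1}\|>\tfrac12\|g_i\|\ge2\Lambda\bar e(w_i),$$

where $V$ is spanned by the points that caused the earlier enlargements. By (5), the $m$ vectors $w_i/(\Lambda\bar e(w_i))$ satisfy the hypotheses of Lemma 2 with $Y=\operatorname{span}W$ and $M=2^J$. Since $\dim Y\le k+1$,

$$m\le2(k+1)J.\tag{13}$$

An enlargement multiplies $\nu(\Pi)$ by at most $2R$. To see this, take an ellipsoid in the new body, and write it as a translate of the image of the unit ball under $\Sigma^{1/2}$. Let $\Sigma_1$ and $\Sigma_2$ be the diagonal blocks of $\Sigma$ for the old space and the new orthogonal direction. The projection of the ellipsoid onto the old space has matrix $\Sigma_1$ and lies in the old body $\Pi$. Also $\Sigma_2\le4R^2$. Hence $\det\Sigma\le\Sigma_2\det\Sigma_1\le4R^2\nu(\Pi)^2$.

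Together with Lemma 1 and (9), this gives

$$(\varepsilon/2)^m\le\nu(\Pi)\le(2R)^m\,0.85^h.$$

Since $0.85^5<1/2$, we obtain $h\le5m(J+2)\le10mJ$. By (13), the copy begins at most $22(k+1)J^2$ rounds. Each round has at most $3J$ sweeps. By (8), the copy therefore stops within $330(k+1)\lambda^2J^4$ evaluations.

This copy receives one evaluation in every $2(J+1)$, so the trial costs $O((k+1)\Lambda^2J^5)$ evaluations, with a universal constant. Both $J$ and the number of trials are at most $\log_2(4d/\varepsilon_n)$, and (iii) follows. □

The partial error bound holds for compact perturbations of semi-Fredholm operators, which gives the following rate.

**Corollary 1.** *In the setting of Theorem 1, let $U$ be one of the mappings $I-K$, $(I-S)A$ and $(I-K,(I-S)A)$. Suppose that $U=L+G$, where $L$ is bounded and linear with closed range and finite-dimensional kernel. If $\delta_j(G(\mathcal B))=O(j^{-s})$ for some $s>0$, then*
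$$T_n=O\big(\varepsilon_n^{-1/s}\log^6(1/\varepsilon_n)\big).$$
*In particular, this holds for arbitrary $A$ and $S$ if $\delta_j(K(\mathcal B))=O(j^{-s})$. If $G(\mathcal B)$ lies in a finite-dimensional space, then $T_n=O(\log^6(1/\varepsilon_n))$.*

*Proof.* Choose a linear subspace $Z$ with $\operatorname{dist}(Gw,Z)\le\varepsilon_n$ for $w\in\mathcal B$. Its dimension can be taken to be $O(\varepsilon_n^{-1/s})$, or bounded in the last case. The pseudoinverse $L^\dagger$ is bounded, and

$$w=P_{\ker L}w+L^\dagger Uw-L^\dagger Gw.$$

For $W=\ker L+L^\dagger Z$ and $w\in\mathcal B$, (4) then gives

$$\operatorname{dist}(w,W)\le\|L^\dagger\|\Big(1+\frac1\alpha+\frac{\|A\|}\beta\Big)\max\{e(w),\varepsilon_n\}.$$

Now apply Theorem 1(iii). The particular case is $U=I-K$, $L=I$, $G=-K$. □

The bound on $\|z_n-z_1\|$ in Theorem 1(i) converts residual estimates into estimates for the distance to the nearest solution.

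**Corollary 2.** *In the setting of Theorem 1, suppose that $\operatorname{dist}(w,\Omega)\le\kappa\,e(w)^\theta$ on $\mathcal B$ for some $\kappa>0$ and $\theta\in(0,1]$. Then $\|z_n-\hat z\|=O(\varepsilon_n^{\theta/2})$. If $\mathrm E(k,\Lambda,0)$ also holds for some $k$ and $\Lambda$, then $\|z_n-\hat z\|=O(\exp(-c_1T_n^{1/6}))$ for some $c_1>0$.*

*Proof.* Let $u_n=P_\Omega z_n$, so that $\|z_n-u_n\|\le\kappa\varepsilon_n^\theta$. By (3) and Theorem 1(i),

$$\|u_n-\hat z\|^2\le\|u_n\|^2-d^2\le(d+\varepsilon_n+\kappa\varepsilon_n^\theta)^2-d^2=O(\varepsilon_n^\theta).$$

This proves the first claim. The second follows by solving the bound in Theorem 1(iii) for $\varepsilon_n$. □

We next show that the product $(k+1)\Lambda^2$ cannot be improved, and neither can the exponent $1/s$ when $s\ge1/2$. The construction reveals one direction per evaluation, in the manner of Nemirovski and Yudin [7].

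**Theorem 2.** *Let $\mathcal H_1$ be infinite-dimensional, $A$ arbitrary, $S=I$, $z_1=0$ and $\varepsilon>0$. Consider mappings $K$ that are demicontractive with $\eta_1=-1$ and have $I-K$ demiclosed at $0$. Suppose that a possibly randomized method accesses $K$ only through at most $T$ evaluations. Suppose also that, for every $K$ in one of the classes below, it returns a point $w$ with $e(w)\le\varepsilon$ with probability at least $1/2$.*

(i) *For the class defined by $d\le\rho$ and $\mathrm E(k,\Lambda,0)$, where $\rho\ge4\varepsilon$ and $\Lambda\ge4$,*
$$T\ge\tfrac1{32}\min\{\rho^2/\varepsilon^2,\ (k+1)\Lambda^2\}.$$

(ii) *For the class defined by $d\le1$ and $\delta_j(K(\mathcal B))\le j^{-s}$ for all $j\ge1$, where $s\ge1/2$ and $\varepsilon\le1/6$,*
$$T\ge\lfloor(6\varepsilon)^{-1/s}\rfloor.$$

*Proof.* Here $e(w)=\|w-Kw\|$.

**Step 1.** We construct the mappings.

Fix $N\ge1$ and orthonormal vectors $f_1,\dots,f_N$. Put

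$$\gamma=4\varepsilon,\qquad\omega=\frac\gamma{8N},\qquad p_j=\gamma\sum_{i\le j}f_i,\qquad y_j=p_j-\frac\gamma2f_j,\qquad p=p_N,\qquad d=\gamma\sqrt N.$$

For $\|w\|>2d$, let $Kw=P_{B_d}w$. For $\|w\|\le2d$, let $Kw=y_j$, where $j\in\{1,\dots,N\}$ is the least index such that $|\langle w,f_i\rangle|\le\omega$ for all $i\ge j$. If there is no such index, let $Kw=p$.

In all cases $\langle w-Kw,Kw-p\rangle\ge0$. This is clear in the first and last cases. In the remaining case,

$$\langle w-y_j,y_j-p\rangle=\frac\gamma2\Big(\frac\gamma2-\langle w,f_j\rangle\Big)-\gamma\sum_{i>j}\langle w,f_i\rangle\ge\frac{\gamma^2}4-N\gamma\omega>0.$$

In the first two cases we also have

$$e(w)\ge3\gamma/8>\varepsilon.\tag{14}$$

Since $Kp=p$, it follows that $F(K)=\{p\}$ and that $K$ is demicontractive with coefficient $-1$. By (14), $e(x_n)\to0$ implies $x_n\to p$. So $I-K$ is demiclosed at $0$.

**Step 2.** We show that $T\ge N$ if the class contains all these mappings.

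Suppose $T<N$. Count the output as a query, and repeat it if necessary so that there are exactly $N$ queries. Choose $f_1,\dots,f_N$ independently and uniformly from $N$ disjoint blocks of an orthonormal sequence, each block having $Q$ elements. Fix the random seed of the method.

Call the $t$-th query $w$ *good* if $\|w\|>2d$, or if $|\langle w,f_i\rangle|\le\omega$ for all $i\ge t$. The answer to a good $t$-th query is determined by $w$ and $f_1,\dots,f_t$. Consider the simulated run in which every query is answered as if it were good. Its $t$-th query depends only on $f_1,\dots,f_{t-1}$.

By Bessel's inequality, a vector in $B_{2d}$ has at most $4d^2/\omega^2$ coordinates of modulus greater than $\omega$. So each simulated query fails to be good with probability at most $4d^2/(\omega^2Q)$. For $Q>8Nd^2/\omega^2$, all of them are good with probability greater than $1/2$.

In that event, the simulated and actual runs agree, and the output satisfies (14). Averaging over the seed gives a mapping on which the method fails with probability greater than $1/2$, a contradiction.

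**Step 3.** We choose $N$.

Suppose $N\le lq$ for positive integers $l$ and $q$. The $l$ points $p_{\min\{iq,N\}}$, $1\le i\le l$, include $p$, and every $y_j$ is within $\gamma\sqrt q$ of one of them.

For (i), take $l=k+1$, $q=\lfloor\Lambda^2/16\rfloor$ and $N=\min\{lq,\lfloor\rho^2/\gamma^2\rfloor\}$. Then $d\le\rho$. Let $W$ be the affine hull of the $l$ points, and let $w\in\mathcal B$. If $Kw=p$, then $\operatorname{dist}(w,W)\le e(w)$. Otherwise (14) gives

$$\operatorname{dist}(w,W)\le e(w)+\gamma\sqrt q\le\big(1+\tfrac83\sqrt q\big)e(w)\le\Lambda e(w).$$

So $\mathrm E(k,\Lambda,0)$ holds. The bound in (i) follows because $\lfloor t\rfloor\ge t/2$ for $t\ge1$.

For (ii), take $N=\lfloor(6\varepsilon)^{-1/s}\rfloor$. Then $d\le4\varepsilon N^s\le1$. The widths $\delta_l(K(\mathcal B))$ vanish for $l\ge N$. For $l<N$, the choice $q=\lceil N/l\rceil$ gives

$$\delta_l(K(\mathcal B))\le\gamma\sqrt{2N/l}\le6\varepsilon(N/l)^s\le l^{-s}.\qquad\square$$

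## 4 | EXAMPLES

The following comparisons are analytic. We report no numerical experiments.

**Example 1.** Let $\mathcal H_1=\mathcal H_2=\mathbb R\times\ell_2$, $A=S=I$ and

$$K(\tau,v)=\Big(\frac{\tau}{1+\tau^2},\frac v2\Big).$$

Then $\Omega=\{0\}$, $K$ is demicontractive with $\eta_1=-1$, and $I-K$ is demiclosed at $0$. None of $K$, $S$, $A$ is compact. No linear error bound holds, because $e(\tau,0)\le|\tau|^3$.

However, $\mathrm E(1,2,0)$ holds with $W=\mathbb R\times\{0\}$, and Corollary 2 applies with $\theta=1/3$. From any starting point, Algorithm 1 therefore comes within distance $\delta$ of the solution after $O(\log^6(1/\delta))$ evaluations.

Now run algorithm (2) from $z_0=z_1=(1/10,0)$ with any $\vartheta_n\in[0,1/2]$. With the step-size $\mu_n\in(0,1)$ of [2], its half-space is

$$C_n=\{u:\langle w_n-Kw_n,w_n-u\rangle\ge(1-\mu_n/2)\|w_n-Kw_n\|^2\}.$$

So $z_n=(\tau_n,0)$. As long as $w_n$ has a positive first coordinate, the steps $\Delta_n=\tau_n-\tau_{n+1}$ satisfy $0\le\Delta_n\le\frac12\Delta_{n-1}+\tau_n^3$. If $\Delta_{n-1}\le3\tau_{n-1}^3$, then $\tau_n\ge0.97\tau_{n-1}$, that coordinate is positive, and $\Delta_n\le3\tau_n^3$. By induction this holds for all $n$. It gives $\tau_{n+1}^{-2}\le\tau_n^{-2}+7$, and hence

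$$\|z_n\|\ge(93+7n)^{-1/2}.$$

Algorithm (2) thus needs at least of order $\delta^{-2}$ iterations for the same accuracy.

**Example 2.** Let $\mathcal H_1=L_2([0,2\pi])$, and suppose that $K$ maps $\mathcal B$ into a bounded subset of the periodic Sobolev space $H^s$. For instance, $K$ may be the projection onto a closed convex set that is bounded in $H^s$. Truncation of Fourier series gives $\delta_j(K(\mathcal B))=O(j^{-s})$.

For $s=2$, Corollary 1 gives residual $\varepsilon$ after $O(\varepsilon^{-1/2}\log^6(1/\varepsilon))$ evaluations, for every $A$ and every demicontractive $S$ with $\Omega\ne\emptyset$. This is below the order $\varepsilon^{-1}$ that is optimal for general nonexpansive mappings. The algorithm uses neither $s$ nor the Fourier basis.

*Remark 1.*

(i) Our bounds count evaluations of $K$, $S$, $A$ and $A^*$. The auxiliary work is greater than in (2). The projections onto $D$ and the centers $c(\Pi)$ are solutions of finite-dimensional convex programs of growing size, which we assume to be solved exactly.

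(ii) The constants and the exponent $6$ have not been optimized, and Theorem 1 does not assert linear convergence. Under full linear regularity, the methods in [6] converge linearly to some solution, and they allow $\Omega$ to be infinite-dimensional.

## 5 | CONCLUSION

For consistent problems with fixed-point closed demicontractive mappings, Algorithm 1 converges strongly to the nearest solution without using the operator norm. Under a partial error bound, it needs of order $(k+1)\Lambda^2$ evaluations up to logarithms, without being given the $k$ exceptional directions. Theorem 2 shows that the combined bounds of Theorem 1 are nearly optimal in infinite dimensions. The exact logarithmic factor remains open.
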